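# UNIQUENESS OF OLIGOPOLISTIC EQUILIBRIA ON SEVERAL MARKETS WITH CONCAVE REVENUES

Claude

*Autonomous unpublished manuscript*

We consider firms which sell in several markets and have convex production and distribution costs. Prices are continuously differentiable and revenues are strictly concave, or merely concave if the distribution costs are strictly convex. We show that the equilibrium is unique for all such data if and only if the graph joining firms to markets has no cycle of length six or more. On every graph, an equilibrium in which no firm holds more than 2/3 of a market is the only equilibrium, and at most one equilibrium has all shares bounded by 3/4. Uniqueness also holds if $\sigma^{3/2}|p'(\sigma)|$ is nondecreasing for each price function $p$. The three constants are sharp. As an application, we weaken the convexity assumption in the uniqueness theorem for polymatroid congestion games.

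*Mathematics Subject Classification:* 47J20, 91B54, 91A10, 90C33.

## 1. Introduction

Konnov and Volotskaya [9] studied the *mixed variational inequality* (MVI) of finding $q^*\in K$ such that

$$\langle G(q^*),q-q^*\rangle+f(q)-f(q^*)\ge 0\quad\forall q\in K,\tag{1.1}$$

where $K$ is a box, $G$ is a $P_0$-mapping, and $f$ is convex and separable. One of their applications is the oligopoly of Murphy, Sherali, and Soyster [10], in which the industry revenue $\sigma p(\sigma)$ is concave. They proved that there is at most one equilibrium if the costs are strictly convex or the revenue has a negative second derivative. The price itself need not be concave, and $G$ need not be monotone.

Suppose now that the same firms serve several such markets from common plants. Then $G$ is a direct sum of single-market mappings and is still $P_0$, but $f$ contains the cost of each firm's total output and is no longer separable. Does uniqueness survive?

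Models with several markets are classical; see [3, 4, 11]. The general uniqueness results known to us are of two kinds. Those of the first kind require a monotonicity property of $G$; see [1, 6, 15]. Those of the second kind concern congestion games, where the latency plays the role of $-p$, and require convex latencies or a similar substitutes condition. They start with Orda, Rom, and Shimkin [12] and continue in [2, 8, 13]. Recently, Harks [7, Theorem 4.1] proved uniqueness for arbitrary polymatroid strategy sets and player-specific, continuously differentiable, strictly increasing, convex latencies. Concave revenues are treated in [16] for firms of equal capacity. None of these results covers heterogeneous firms under the revenue assumption of [9, 10].

In this paper, we answer the question under the assumptions of Section 2. Uniqueness survives with two firms or with two markets, but it may fail with three of each, even for smooth prices and strongly convex costs. More precisely, it is guaranteed exactly on those firm–market graphs which have no cycle of length at least six. Moreover, failure requires very concentrated markets. If there are two equilibria, then there are two firms and two markets, one for each firm, such that the four corresponding shares in these equilibria add up to more than 3. This bound is best possible. It yields a test for uniqueness which uses only the shares in one computed equilibrium. The same argument extends the theorem of Harks to latencies $\ell$ with $\sigma\ell(\sigma)$ strictly convex and $\sigma^{3/2}\ell'(\sigma)$ nondecreasing, and the exponent 3/2 cannot be increased.

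We borrow from [12] the idea of comparing two equilibria by sorting markets according to the change of supply and firms according to the change of their multipliers. It is also well known that a large firm facing convex demand may expand together with its rivals; see [4]. The new ingredients are an exact bound for this effect, an estimate of its accumulation over markets, and a reduction of the problem to the blocks of the graph. The graph conditions in [2, 13] are of a different nature: they concern the routing network, and they impose no restriction on access to parallel links.

## 2. Equilibrium models

In this section, we describe the main model and a related congestion game.

**Model 2.1** (oligopoly on several markets). There are $n$ firms and $m$ markets. Firm $i$ may sell in market $k$ if $(i,k)$ is an edge of a bipartite graph, which we call the *access graph*. Its sales there are $q_{ik}$, and we set

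$$\sigma_k=\sum_i q_{ik},\qquad Q_i=\sum_k q_{ik},\qquad s_{ik}=q_{ik}/\sigma_k .$$

Thus $s_{ik}$ is the *share* of firm $i$ in market $k$; it is set to zero if $\sigma_k=0$. The feasible set $K$ is given by $0\le q_{ik}\le\beta_{ik}$ and $Q_i\le\beta_i$, where $\beta_{ik},\beta_i\in(0,+\infty]$. The profit of firm $i$ is

$$\varphi_i(q)=\sum_k\big[q_{ik}p_k(\sigma_k)-f_{ik}(q_{ik})\big]-g_i(Q_i),\tag{2.1}$$

where $f_{ik}$ is a distribution cost and $g_i$ is the production cost. An *equilibrium* is a Nash equilibrium of this game. Our standing assumptions are the following:

(A1) each $p_k:\mathbb R_+\to\mathbb R$ is continuously differentiable, and the revenue $\mu_k(\sigma)=\sigma p_k(\sigma)$ is concave;

(A2) the functions $f_{ik},g_i:\mathbb R\to\mathbb R$ are convex, but may be nondifferentiable;

(A3) for each $k$, either $\mu_k$ is strictly concave or all the functions $f_{ik}$ are strictly convex.

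The marginal revenue of firm $i$ in market $k$ is denoted by

$$M_{ik}(q)=p_k(\sigma_k)+q_{ik}p_k'(\sigma_k).$$

We will see that $\varphi_i$ is concave in the variables of firm $i$. Hence the equilibria are the solutions of (1.1) with $G=-M$ and $f=\sum f_{ik}(q_{ik})+\sum g_i(Q_i)$. An equilibrium exists if $K$ is bounded; see [15].

**Model 2.2** (polymatroid congestion game; see [7, 8]). Each player $i$ chooses a vector $q_i=(q_{ik})_k$ in the base polytope $B_i$ of a polymatroid on a finite set of resources. The player minimizes $\sum_k q_{ik}\ell_{ik}(\sigma_k)$. Loads $\sigma_k$ and shares $s_{ik}$ are defined as above.

## 3. Technical preliminaries

In the first two lemmas, we consider one market satisfying (A1) and omit its index. We write $b=-p'$ and $M(t,\sigma)=p(\sigma)-tb(\sigma)$ for $0\le t\le\sigma$.

**Lemma 3.1.** *The function $w(\sigma)=\sigma^2b(\sigma)$ is nonnegative and nondecreasing. For $0\le\sigma<\sigma'$, set*

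$$A(t)=\frac{p(\sigma)-p(\sigma')+t\,[b(\sigma')-b(\sigma)]}{\sigma'-\sigma}.$$

*Then*

$$M(t,\sigma)-M(t',\sigma')=b(\sigma')(t'-t)+A(t)(\sigma'-\sigma),\tag{3.1}$$

$$A(t)\ge0\quad(0\le t\le\sigma/2),\qquad b(\sigma')+A(t)\ge0\quad(0\le t\le\sigma).\tag{3.2}$$

*If $\mu$ is strictly concave, then $w$ is strictly increasing, $b>0$ on $(0,\infty)$, and the last inequality is strict.*

*Proof.* Since $w=\mu-\sigma\mu'$, we have $w(0)=0$ and

$$w(\sigma')-w(\sigma)=\big[\mu(\sigma')-\mu(\sigma)-\mu'(\sigma')(\sigma'-\sigma)\big]+\sigma\big[\mu'(\sigma)-\mu'(\sigma')\big].$$

This proves the assertions on $w$ and $b$. Identity (3.1) is immediate.

The function $A$ is affine, so it suffices to check (3.2) at the endpoints. We have $A(0)\ge0$ because $b\ge0$. If $\sigma>0$, then $b(u)\ge w(\sigma)/u^2$ for $u\ge\sigma$, whence

$$2(\sigma'-\sigma)A(\sigma/2)\ge w(\sigma)\Big[\frac2\sigma-\frac2{\sigma'}+\frac{\sigma}{\sigma'^2}-\frac1\sigma\Big]=\sigma w(\sigma)\Big(\frac1\sigma-\frac1{\sigma'}\Big)^2\ge0 .$$

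Finally, $b(\sigma')+A(0)\ge b(\sigma')$ and $(\sigma'-\sigma)[b(\sigma')+A(\sigma)]=\mu'(\sigma)-\mu'(\sigma')$. □

Taking $t'-t=\sigma'-\sigma$ in (3.1), we see that a firm's marginal revenue is nonincreasing in its own sales. This is the concavity used in Section 2.

We call $\rho\in[1,2]$ a *curvature bound* for $p$ if $\sigma^\rho|p'(\sigma)|$ is nondecreasing. For a twice differentiable price, this means that $\sigma p''\le\rho|p'|$. By Lemma 3.1, the number 2 is always a curvature bound. The number 1 is a curvature bound for every concave price.

The next lemma limits the expansion of a firm whose marginal revenue does not fall when the market grows.

**Lemma 3.2.** *Let $0\le t\le\sigma\le\sigma'$ and $t<t'\le\sigma'$. Suppose that $M(t',\sigma')\ge M(t,\sigma)$, and that this inequality is strict unless $\mu$ is strictly concave. Then $0<\sigma<\sigma'$, and the numbers*

$$s=t/\sigma,\qquad s'=t'/\sigma',\qquad\theta=(t'-t)/(\sigma'-\sigma)$$

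*satisfy, for every curvature bound $\rho$,*

$$s'<s,\qquad\theta<s+s'-1,\qquad\theta<\rho s-1.\tag{3.3}$$

*Proof.* Set $\Delta=M(t',\sigma')-M(t,\sigma)$. If $\sigma=\sigma'$ or $\sigma=0$, then $\Delta\le-b(\sigma')(t'-t)$, which contradicts the hypothesis. So $0<\sigma<\sigma'$.

For any curvature bound $\rho$, we have $b(u)\ge\sigma^\rho b(\sigma)u^{-\rho}$ when $u\ge\sigma$. Therefore

$$\Delta\le\sigma^\rho b(\sigma)\Big[\frac{t}{\sigma^{\rho}}-\frac{t'}{\sigma'^{\rho}}-\int_\sigma^{\sigma'}\frac{du}{u^{\rho}}\Big].\tag{3.4}$$

For $\rho=2$, this inequality is strict if $\mu$ is strictly concave, and its right-hand side equals $w(\sigma)[(1-s')/\sigma'-(1-s)/\sigma]$. Under either hypothesis, this quantity is positive. Hence $b(\sigma)>0$ and

$$(1-s')\sigma-(1-s)\sigma'>0.$$

This gives $s'<s$. The left-hand side also equals $(s+s'-1-\theta)(\sigma'-\sigma)$, which proves the second inequality in (3.3).

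Next, set $t(u)=t+\theta(u-\sigma)$. The bracket in (3.4) is nonnegative and equals

$$\int_\sigma^{\sigma'}u^{-\rho}\big[\rho\,t(u)/u-1-\theta\big]\,du .$$

The ratio $t(u)/u$ decreases strictly from $s$ to $s'$. Hence $\rho s-1-\theta>0$. □

We now return to Model 2.1. Let $\hat f_{ik}$ and $\hat g_i$ be obtained from $f_{ik}$ and $g_i$ by adding the indicator functions of $[0,\beta_{ik}]$ and $(-\infty,\beta_i]$, respectively. The constraints are polyhedral, so the subdifferential calculus in [14, Theorems 23.8 and 23.9] gives the following criterion.

**Proposition 3.3.** *A point $q\in K$ is an equilibrium if and only if there exist $\lambda_i\in\partial\hat g_i(Q_i)$ such that $M_{ik}(q)-\lambda_i\in\partial\hat f_{ik}(q_{ik})$ for every edge $(i,k)$.*

Given two equilibria $q,q'$ with multipliers $\lambda,\lambda'$, we mark the quantities related to $q'$ by primes and write

$$x_{ik}=q'_{ik}-q_{ik},\qquad X_k=\sum_i x_{ik},\qquad z_i=\lambda_i'-\lambda_i .$$

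Since subdifferentials are monotone,

$$z_i\sum_k x_{ik}\ge0,\tag{3.5}$$

$$M_{ik}(q')-M_{ik}(q)=z_i+\gamma_{ik}x_{ik}\quad\text{if }x_{ik}\ne0,\tag{3.6}$$

where $\gamma_{ik}\ge0$, and $\gamma_{ik}>0$ if $f_{ik}$ is strictly convex.

## 4. General uniqueness results

In this section, we consider Model 2.1 under (A1), (A2), and (A3). The proofs of both theorems are given in the appendix.

We begin with a result which holds on every access graph. Let $\rho_k$ be a curvature bound for $p_k$.

**Theorem 4.1.** *If $q$ and $q'$ are distinct equilibria, then there exist firms $i\ne j$ and markets $k\ne l$ such that $s_{ik}>s'_{ik}$, $s_{jl}<s'_{jl}$, and*

$$s_{ik}+s'_{ik}+s_{jl}+s'_{jl}>3,\qquad\rho_ks_{ik}+\rho_ls'_{jl}>3.\tag{4.1}$$

**Corollary 4.2.** (i) *If all the shares in an equilibrium $q$ are at most $2/3$, then $q$ is the only equilibrium.*

(ii) *There is at most one equilibrium in which all the shares are at most $3/4$.*

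(iii) *If $\rho_k+\rho_l\le3$ for all $k\ne l$, in particular, if $3/2$ is a curvature bound for every price, then there is at most one equilibrium.*

*Proof.* In case (i), the first sum in (4.1) is at most $2/3+2/3+2/3+1=3$. Assertions (ii) and (iii) follow directly from (4.1). □

Assertion (i) requires no knowledge of other equilibria and no curvature condition beyond (A1). Assertion (iii) covers, for instance, concave prices in some markets together with the convex prices $(\sigma+\varepsilon)^{-1/e}$, where $\varepsilon>0$ and $e\ge2$, in the others.

We now describe the graphs on which no additional condition is needed.

**Theorem 4.3.** *For a bipartite graph, the following assertions are equivalent:*

(i) *every model with this access graph which satisfies (A1), (A2), and (A3) has at most one equilibrium;*

(ii) *the graph has no cycle of length six or more.*

**Corollary 4.4.** *If $n\le2$ or $m\le2$, then there is at most one equilibrium.*

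The case $m=1$ gives the uniqueness assertions of [9, Propositions 6.4 and 6.5].

## 5. Models with several equilibria

We now show that the above results are sharp. The examples are assembled from markets of two types.

**Definition 5.1.** Let $0<\theta<1$. A *$\theta$-market* consists of a $C^\infty$ price on $\mathbb R_+$ with strictly concave revenue and two positive sales vectors $(u,v)$ and $(u',v')$ of two firms, called the *leader* and the *follower*, such that:

(a) $X=u'+v'-u-v>0$ and $u'-u=\theta X$;

(b) in passing from $(u,v)$ to $(u',v')$, the marginal revenue of the leader strictly increases and that of the follower strictly decreases.

These properties, the shares, and the curvature bounds are preserved if we change the units of quantity and price or add a constant to the price.

**Lemma 5.2.** (i) *If $1>s>s'>0$ and $s+s'>1$, then there exist $\theta$-markets with leader's shares $s$ and $s'$ and with $\theta$ arbitrarily close to $s+s'-1$.*

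(ii) *If $1<\rho\le2$ and $0<\theta<\rho-1$, then there exists a $\theta$-market with curvature bound $\rho$.*

*Proof.* For $\varepsilon>0$ and $1<\rho\le2$, the price $(\sigma+\varepsilon)^{1-\rho}$ has strictly concave revenue and curvature bound $\rho$. The inequalities in (b) are strict, so it suffices to verify them for $\varepsilon=0$.

(i) Take $p=1/\sigma$ and the totals $1$ and $\tau$, where $1<\tau<\tau_0=(1-s')/(1-s)$. The leader's marginal revenue rises from $1-s$ to $(1-s')/\tau$. The follower's falls from $s$ to $s'/\tau$. Finally, $\theta=(s'\tau-s)/(\tau-1)$ tends to $s+s'-1$ as $\tau\to\tau_0$.

(ii) Take $p=\sigma^{1-\rho}$ and $s<1$ with $\rho s-1>\theta$. At the point $(s,1-s)$, the derivatives of the two marginal revenues in the direction $(\theta,1-\theta)$ are

$$(\rho-1)(\rho s-1-\theta)>0,\qquad(\rho-1)\big(\rho(1-s)-2+\theta\big)<0.$$

A short step in this direction gives the result. □

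Markets of the second type transfer sales from one firm to another.

**Lemma 5.3.** *Let $0<\xi<\xi'<2\xi$ and $\zeta,\zeta'<0$. There exist a concave $C^\infty$ price with $p'<0$ and two positive sales vectors of two firms with the following property: their sales change by $-\xi$ and $\xi'$, and their marginal revenues change by $\zeta$ and $\zeta'$, respectively. One may also include a third firm with constant sales so that all the shares are less than $1/2$.*

*Proof.* Let the first firm pass from $L+\xi$ to $L$ and the second from $\xi$ to $\xi+\xi'$, where $L>(\xi+\xi')\max\{1,\zeta/\zeta'\}$. The third firm, if present, sells $L+\xi$; this gives the bound on the shares.

Let $\sigma'$ be the final total, $X=\xi'-\xi$, and $p(\sigma)=-\kappa^{-1}e^{\kappa(\sigma-\sigma')}$ with $\kappa>0$. When a firm passes from $t$ to $t'$, its marginal revenue falls by

$$\kappa^{-1}(1-e^{-\kappa X})+t'-te^{-\kappa X}.$$

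For the second firm, this is positive. The ratio of the values for the first and second firms tends to $(X-\xi)/(X+\xi')<0$ as $\kappa\to0$. It tends to $L/(\xi+\xi')>\zeta/\zeta'$ as $\kappa\to\infty$. So it equals $\zeta/\zeta'$ for some $\kappa$. It remains to multiply $p$ by a positive constant. □

**Proposition 5.4.** *Suppose that a bipartite graph contains a cycle of length $2N\ge6$, and that a $\theta_1$-market and a $\theta_2$-market with $\theta_1+\theta_2>1$ are given. For every sufficiently small $\eta\ge0$, there is a model on this graph which has two distinct equilibria and the following properties:*

(a) *$K$ is bounded, all the prices are $C^\infty$ and positive on $K$, and all the revenues are strictly concave;*

(b) *$g_i(Q)=h_iQ^2/2$ and $f_{ik}(t)=c_{ik}t+\eta t^2/2$, where $h_i>0$ and $c_{ik}\ge0$;*

(c) *up to units and additive constants, markets 1 and 2 are the given markets, the first being traversed in reverse, and all the other prices are concave.*

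*If the graph is $K_{3,3}$, then all the shares in market 3 can be made less than $1/2$ in both equilibria.*

The proof is given in the appendix. For $\eta>0$, the function $f$ in (1.1) is strongly convex. Thus the separability of $f$ in [9, Theorem 4.6] cannot be dropped even for the oligopolistic mapping $G$.

**Theorem 5.5.** *The following assertions hold for models with three firms and three markets which have properties (a) and (b).*

(i) *Let $1>s>s'>0$, $1>r'>r>0$, and $s+s'+r+r'>3$. There is a model with two equilibria such that*

$$s_{22}=s,\qquad s_{22}'=s',\qquad s_{11}=r,\qquad s_{11}'=r',$$

*and all the shares in market 3 are less than $1/2$.*

(ii) *Let $\rho_1,\rho_2\in[1,2]$ and $\rho_1+\rho_2>3$. There is a model with two equilibria whose prices have the curvature bounds $\rho_1$, $\rho_2$, and $1$.*

*In particular, none of the constants $2/3$, $3/4$, and $3/2$ in Corollary 4.2 can be increased.*

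*Proof.* In each case, Lemma 5.2 provides two markets with $\theta_1+\theta_2>1$, and Proposition 5.4 applies. For the constant $2/3$, take $s=r=2/3+2\delta$, $s'=2/3+\delta$, and $r'=1-\delta$ with small $\delta>0$. For the constant $3/4$, take $s=r'=3/4+2\delta$ and $s'=r=3/4+\delta$. For the constant $3/2$, use (ii). □

## 6. Application to congestion games

In this section, we consider Model 2.2. We suppose that each $\ell_{ik}$ is continuously differentiable on $\mathbb R_+$ and that $\sigma\ell_{ik}(\sigma)$ is strictly convex. Then the player-specific price $p_{ik}=-\ell_{ik}$ satisfies (A1) with strictly concave revenue, and an equilibrium exists.

The following exchange property replaces (3.5). It is a consequence of the greedy algorithm, and we include a proof for completeness.

**Lemma 6.1.** *Let $u$ and $u'$ maximize $\langle w,\cdot\rangle$ and $\langle w',\cdot\rangle$, respectively, over a base polytope $B$. Set $Z=\{k\mid w_k'>w_k\}$. Then $\sum_{k\in Z}u_k\le\sum_{k\in Z}u_k'$.*

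*Proof.* Let $z=w'-w$, and let $F(t)$ be the face of $B$ on which $\langle w+tz,\cdot\rangle$ is maximal. Choose $0=t_0<\dots<t_r=1$ so that $F$ is constant on each interval $(t_{h-1},t_h)$, and choose a point $u^h$ in the corresponding face. Then $u^h$ maximizes $\langle z,\cdot\rangle$ over $F(t_{h-1})$ and minimizes it over $F(t_h)$.

Every face of $B$ is a base polytope. A point which maximizes (minimizes) $\langle z,\cdot\rangle$ over a base polytope also maximizes (minimizes) the sum of the coordinates in $Z=\{k\mid z_k>0\}$; see [5, Section 3]. Hence this sum is nondecreasing along $u,u^1,\dots,u^r,u'$. □

**Theorem 6.2.** (i) *If $\sigma^{3/2}\ell_{ik}'(\sigma)$ is nondecreasing for all $i$ and $k$, then the equilibrium is unique.*

(ii) *Assertions (i) and (ii) of Corollary 4.2 hold for Model 2.2 without this additional condition.*

(iii) *Assertion (i) is false for every exponent greater than $3/2$, even for three players whose strategy sets are simplices.*

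*Proof.* Let $q,q'$ be distinct equilibria. Define $M_{ik}$ by means of $p_{ik}$, and set $z_{ik}=M_{ik}(q')-M_{ik}(q)$. The vector $q_i$ maximizes $\langle M_i(q),\cdot\rangle$ over $B_i$, and likewise for $q_i'$. Applying Lemma 6.1 in both directions and summing over $i$, we obtain

$$\sum_{z_{ik}>0}x_{ik}\ge0\ge\sum_{z_{ik}<0}x_{ik}.$$

This is (A.2) of the appendix with $z_{ik}$ in place of $z_i$. Lemma 3.2 concerns one player at a time, so the proof of Theorem 4.1 applies with the same replacement. It gives all the conclusions of that theorem except $i\ne j$, with the curvature bounds of $p_{ik}$ and $p_{jl}$. Assertions (i) and (ii) follow as in Corollary 4.2.

For (iii), it suffices to consider an exponent $\rho\in(3/2,2]$. Apply Proposition 5.4 on the cycle of length six, with $\eta=0$ and two markets from Lemma 5.2(ii). Choose $D_i$ greater than the output of firm $i$ in both equilibria. Player $i$ divides $D_i$ between its two markets and a private resource, with the latencies

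$$C+c_{ik}-p_k(\sigma)\qquad\text{and}\qquad C-h_iD_i+h_i\sigma/2,$$

respectively. The constant $C$ makes all the latencies positive. By (A.6), in both sales vectors the marginal cost of player $i$ equals $C-h_iQ_i$ on each of its three resources. So both vectors are equilibria. □

A continuously differentiable, strictly increasing, convex latency satisfies the assumptions of (i). Hence this assertion contains [7, Theorem 4.1]. It also admits, in any combination with convex latencies, concave ones such as $\log(1+\sigma)$, $\sqrt{1+\sigma}$, and $1-(1+\sigma)^{-1/2}$.

## 7. Concluding remarks

We have determined when the single-market uniqueness theorem for concave revenues extends to markets linked by production costs. A second equilibrium requires a cycle through at least three firms and three markets. It also requires two large firms, each of which expands in a growing market although its marginal cost does not fall. The resulting conditions on the graph, on the shares, and on the curvature are sharp.

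The share test can be applied to an equilibrium found by any method. We have not addressed the convergence of iterative methods, nor the possible number of equilibria when the test fails.

## Appendix

Here we prove the assertions left open in Sections 4 and 5.

*Proof of Theorem 4.1.* We call an edge $(i,k)$ *exceptional* if

$$x_{ik}\ne0,\qquad x_{ik}X_k\ge0,\qquad x_{ik}z_i\ge0 .$$

By (3.6) and (A3), Lemma 3.2 applies to such an edge, after interchanging $q$ and $q'$ if $x_{ik}<0$. It shows that $X_k\ne0$, that $(s_{ik}-s_{ik}')X_k>0$, and that $\theta_{ik}=x_{ik}/X_k$ satisfies

$$0<\theta_{ik}<s_{ik}+s_{ik}'-1,\qquad\theta_{ik}<\rho_k\max\{s_{ik},s_{ik}'\}-1.\tag{A.1}$$

In particular, $\theta_{ik}<1$. Since $\sum_i(s_{ik}+s_{ik}')\le2$, each market has at most one exceptional edge. Also, (3.5) gives

$$\sum_{(i,k):\,z_i>0}x_{ik}\ \ge\ 0\ \ge\sum_{(i,k):\,z_i<0}x_{ik}.\tag{A.2}$$

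Let $U$ be the sum of the positive numbers $X_k$, and let $V$ be the sum of $|X_k|$ over the negative ones. If $U=V=0$, then no edge is exceptional, so $x_{ik}z_i<0$ whenever $x_{ik}\ne0$. The last sum in (A.2) is then the sum of all positive $x_{ik}$. It is positive because $q\ne q'$, a contradiction. Thus $U+V>0$.

Let $a_0$ be the largest $\theta_{ik}$ over the exceptional edges with $X_k>0$, and let $a$ be the largest over those which also have $z_i>0$. Define $a_0'$ and $a'$ similarly, using $X_k<0$ and $z_i<0$. A maximum over the empty set is zero.

If $X_k\ge0$, then an edge with $z_i\ge0$ and $x_{ik}>0$ is exceptional. Hence

$$\sum_{i:\,z_i>0}x_{ik}\le aX_k,\qquad\sum_{i:\,z_i<0}x_{ik}\ge(1-a_0)X_k .$$

In the same way, if $X_k<0$, then

$$\sum_{i:\,z_i>0}x_{ik}\le-(1-a_0')|X_k|,\qquad\sum_{i:\,z_i<0}x_{ik}\ge-a'|X_k| .$$

Summing over $k$ and using (A.2) yields $(1-a_0')V\le aU$ and $(1-a_0)U\le a'V$. Therefore

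$$(1-a_0-a')U+(1-a_0'-a)V\le0,$$

so that $a_0+a'\ge1$ or $a_0'+a\ge1$. All four numbers are less than 1. In either case, there are exceptional edges $(i,k)$ and $(j,l)$ with

$$X_k>0>X_l,\qquad z_i>z_j,\qquad\theta_{ik}+\theta_{jl}\ge1 .$$

In particular, $i\ne j$ and $k\ne l$. The result follows from (A.1). □

*Proof of Theorem 4.3.* If the graph has a cycle of length at least six, then Proposition 5.4 and Lemma 5.2(ii), with $\rho=2$ and $\theta_1=\theta_2=2/3$, give a model with two equilibria. We prove the converse in five steps.

*Step 1: linearization.* A *pattern* is a nonempty set $E_0$ of edges together with numbers $x_{ik}\ne0$, $d_{ik}$, $\alpha_{ik}$ for $(i,k)\in E_0$, and numbers $y_i$, such that

$$y_i=d_{ik}x_{ik}+\alpha_{ik}X_k,\qquad y_i\sum_kx_{ik}\le0,\tag{A.3}$$

$$d_{ik}>0,\qquad d_{ik}+\alpha_{ik}>0,\qquad\alpha_{ik}+\alpha_{jk}\ge0\quad(i\ne j).\tag{A.4}$$

Here $x_{ik}=0$ outside $E_0$ and $X_k=\sum_ix_{ik}$. By (A.4), at most one $\alpha_{ik}$ is negative in each market.

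Two distinct equilibria give a pattern on $\{(i,k)\mid x_{ik}\ne0\}$ with $y=-z$. To see this, let $b_k=-p_k'$ and choose the coefficients as follows.

- If $X_k>0$, take $d_{ik}=b_k(\sigma_k')+\gamma_{ik}$ and $\alpha_{ik}=A(q_{ik})$, with $A$ as in Lemma 3.1.
- If $X_k<0$, do the same with $q$ and $q'$ interchanged.
- If $X_k=0$, take $d_{ik}=b_k(\sigma_k)+\gamma_{ik}$ and $\alpha_{ik}=0$.

Then (A.3) follows from (3.1), (3.5), and (3.6). Relations (A.4) follow from Lemma 3.1 and (A3), because $A(t)+A(\tilde t)=2A((t+\tilde t)/2)\ge0$ whenever $t,\tilde t\ge0$ and $t+\tilde t\le\sigma$.

It remains to show that there is no pattern under assumption (ii). Suppose otherwise, and take one with the fewest edges. We consider only the firms and markets met by $E_0$.

*Step 2: the numbers $X_k$ take both signs.* Suppose that all $X_k\ge0$; the opposite case follows by changing the signs of $x$ and $y$.

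Let $X_k>0$. If $x_{ik}>0$ and $y_i\le0$, then $\alpha_{ik}<0$ and $x_{ik}\le-\alpha_{ik}X_k/d_{ik}<X_k$. There is at most one such firm, so $\sum_{i:\,y_i>0}x_{ik}>0$. If $X_k=0$, the same inequality holds because each nonzero $x_{ik}$ has the sign of $y_i$. Summing over $k$ contradicts the inequalities in (A.3).

*Step 3: there are at least three firms.* Suppose that the only firms are 1 and 2; if there is only one, set $y_2=0$. In a market with one firm, $X_k=x_{ik}=y_i/(d_{ik}+\alpha_{ik})$. In a market with both firms, we omit the index $k$ and set

$$\Delta=d_1d_2+d_1\alpha_2+d_2\alpha_1 .$$

One of the two numbers $\alpha_i$ is nonnegative, say $\alpha_2$. Hence $\Delta=d_2(d_1+\alpha_1)+d_1\alpha_2>0$. Solving the equations in (A.3) gives

$$\Delta X=d_2y_1+d_1y_2,$$

$$\Delta\,(y_1x_1+y_2x_2)=(d_2+\alpha_2)y_1^2+(d_1+\alpha_1)y_2^2-(\alpha_1+\alpha_2)y_1y_2 .$$

If $y_1y_2\ge0$, then the numbers $X_k$ cannot take both signs, contrary to Step 2. If $y_1y_2<0$, then $\sum_iy_ix_{ik}>0$ in every market, contrary to (A.3).

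*Step 4: there are at least three markets.* We first record a restriction rule. Let $E_1\subseteq E_0$ be nonempty, and let $X_k^1$ be the sum of $x_{ik}$ over its edges at $k$. Suppose that the inequalities in (A.3) hold when the sums are restricted to $E_1$. Suppose also that each market met by $E_1$ satisfies one of the following conditions:

(a) $X_k=0$;

(b) $X_k^1/X_k\ge1$;

(c) $X_k^1/X_k>0$, and $\alpha_{ik}\ge0$ for all edges of $E_1$ at $k$.

Replace $\alpha_{ik}$ by zero in case (a), and by $\alpha_{ik}X_k/X_k^1$ otherwise. This preserves (A.3) and (A.4), so $E_1$ carries a pattern. By minimality, $E_1=E_0$.

Suppose now that there are at most two markets. By Step 2, we may assume that $X_1>0>X_2$. Let $J$ be the set of firms having a negative $\alpha_{ik}$, so that $|J|\le2$.

If $i\notin J$ and $x_{i1}>0$, then $y_i>0$. Hence $x_{i2}\le-x_{i1}<0$ by (A.3), and the equation for $(i,2)$ gives $y_i<0$, a contradiction. Thus $x_{i1}\le0$, and similarly $x_{i2}\ge0$, for all $i\notin J$. The edges of the firms in $J$ therefore form a nonempty set which satisfies (b) in both markets. By the restriction rule, there are no other firms. This contradicts Step 3.

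*Step 5: there is a long cycle.* The restriction rule shows that $E_0$ is connected. Suppose that it has a cut vertex, so that it splits into nonempty sets $E_1$ and $E_2$ which share only this vertex.

If the vertex is a firm, then its inequality in (A.3) holds for at least one of the two parts. The rule applies to that part, a contradiction.

If the vertex is a market $k$, label the parts so that $\alpha_{ik}\ge0$ on $E_2$. When $X_k=0$, the rule applies to both parts. Otherwise $X_k^1/X_k+X_k^2/X_k=1$, so either $E_1$ satisfies (b) or $E_2$ satisfies (c). This is again a contradiction.

Hence $E_0$ is 2-connected, and any two of its edges lie on a common cycle. Under (ii), this cycle has length four. It follows that every firm of $E_0$ is adjacent to every market of $E_0$. By Steps 3 and 4, the graph contains $K_{3,3}$, and hence a cycle of length six. This contradiction completes the proof. □

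*Proof of Proposition 5.4.* Number the cycle so that market $k$ joins firms $k$ and $k+1$, where firm $N+1$ is firm 1. We construct sales vectors $q,q'$, prices, and numbers $z_i$ such that

$$M_{ik}(q')-M_{ik}(q)=z_i+\eta x_{ik}\tag{A.5}$$

on the cycle. Since $\theta_1\theta_2>(1-\theta_1)(1-\theta_2)$, we can choose $V$ with

$$\frac{1-\theta_2}{\theta_1}<V<\frac{\theta_2}{1-\theta_1}.$$

We then choose numbers

$$1-\theta_2<\xi_3<\xi_3'<\dots<\xi_N<\xi_N'<\theta_1V,\qquad\xi_k'<2\xi_k .$$

Market 1 is the $\theta_1$-market with leader 1 and follower 2. It is traversed in reverse and scaled so that $X_1=-V$. Define $z_1$ and $z_2$ by (A.5). For small $\eta$, we have $z_1<0<z_2$.

Market 2 is the $\theta_2$-market with leader 2 and follower 3, scaled so that $X_2=1$. Choose its unit of price so that (A.5) holds for the edge $(2,2)$. Then (A.5) for the edge $(3,2)$ defines a number $z_3<0$. Set $z_i=-1$ for $4\le i\le N$.

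For $3\le k\le N$, take market $k$ from Lemma 5.3, with $x_{kk}=-\xi_k$ and $x_{k+1,k}=\xi_k'$. Prescribe the changes of marginal revenue by (A.5); they are negative for small $\eta$.

The total outputs change as follows:

$$\begin{aligned}
Q_1'-Q_1&=\xi_N'-\theta_1V<0, & Q_2'-Q_2&=\theta_2-(1-\theta_1)V>0,\\
Q_3'-Q_3&=1-\theta_2-\xi_3<0, & Q_i'-Q_i&=\xi_{i-1}'-\xi_i<0\quad(4\le i\le N).
\end{aligned}$$

Thus $h_i=z_i/(Q_i'-Q_i)$ is positive. By (A.5), for each edge of the cycle we can define

$$c_{ik}=M_{ik}(q)-h_iQ_i-\eta q_{ik}=M_{ik}(q')-h_iQ_i'-\eta q_{ik}' .\tag{A.6}$$

Choose finite bounds $\beta_{ik}$ exceeding all the sales, and set $\beta_i=+\infty$. Give the remaining markets decreasing affine prices, and give the remaining firms $h_i=1$. By adding constants to the prices, we make all the prices positive on $K$ and all the numbers in (A.6) positive. On each edge outside the cycle, take zero sales and $c_{ik}>p_k(0)$. Proposition 3.3, with $\lambda_i=h_iQ_i$ and $\lambda_i'=h_iQ_i'$, shows that $q$ and $q'$ are equilibria.

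Finally, for the graph $K_{3,3}$, let firm 2 be the third firm of Lemma 5.3 in market 3. Set $c_{23}=0$, and let $\beta_{23}$ equal its constant sales there. The differences $Q_i'-Q_i$ do not change, and we define the other costs as before. If the constant added to $p_3$ is large enough, then $M_{23}\ge h_2Q_2+\eta\beta_{23}$ at both points. This is the condition of Proposition 3.3 for this edge. □
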